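# Gaussian process optimization with failures: overconfident classification and a non-convergence proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Expected feasible improvement (EFI) optimizes a computer code that may crash. It weights the expected improvement by a probability of success, obtained from a Gaussian process conditioned on signs. Bachoc, Helbert and Picheny proved that EFI converges for almost every code drawn from the prior. We ask whether it converges for every fixed smooth code, as expected improvement does without failures. The answer is yes in dimension one and no in every higher dimension. In our counterexample, the objective and the constraint are polynomials, the Matérn priors are fixed, and all computations are exact. The cause is an overconfidence of the classifier, whose exact exponent we determine: labels that locate a flat boundary drive the success probability to zero in regions that contain no data. We also show that a simple floor on this probability restores convergence for every feasible set.

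## 1 Introduction

Bayesian optimization uses a Gaussian process (GP) prior to choose the evaluations of an expensive function $f$ on $\mathcal D=[0,1]^d$. A computer code is not drawn from this prior, so one wants guarantees that hold for a fixed function. For expected improvement (EI) [9] with a fixed Matérn prior, such guarantees exist. EI converges for every $f$ in the reproducing kernel Hilbert space (RKHS), hence for every smooth $f$ [16], and it does so at a polynomial rate [4]. Vázquez and Petit recently obtained the optimal rate (see the account in [18]). The classical counterexamples rely on an analytic covariance function [19] or on an estimated variance [4].

The picture is similar when the feasible set is $\mathcal A=\{z\ge0\}$ and each evaluation returns both $f(x)$ and $z(x)$. One then multiplies EI by the probability of feasibility [6]. Wang et al. [17] proved convergence rates for this algorithm when $f$ and $z$ lie in the respective RKHSs.

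With *crash constraints*, an evaluation only reveals whether $x\in\mathcal A$, and it returns $f(x)$ only in that case. The probability of feasibility must then come from a classifier [7]. Bachoc, Helbert and Picheny [1] use a latent GP conditioned on its signs. They prove that the resulting EFI algorithm samples densely and converges, almost surely under the prior. Smooth codes form a null set of the prior, so this theorem does not cover them. Iwazaki et al. [8] treat a fixed feasible set, but with a confidence bound algorithm that uses no classifier. To our knowledge, the convergence of EFI on a fixed smooth problem has remained open.

We settle this question in three steps. First, we show that the classifier of [1] becomes exponentially overconfident when it sees a flat boundary. Second, and this is the main result, we show that in dimension $d\geq2$ EFI can sustain this overconfidence forever through its own evaluations. It then never enters a feasible region that may fill almost all of $\mathcal D$. In dimension two this applies to the tensorized Matérn 5/2 priors of [1], for all values of their parameters. Third, we prove convergence in dimension one, and in any dimension after a small modification.

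Section 2 studies the classifier and Section 3 recalls the algorithm. Section 4 contains the results on convergence, and Section 5 discusses their scope. The proofs are gathered in Appendix A.

## 2 The classification model on a fixed feasible set

### 2.1 Conditioning on signs

Write $q=d-1$, $V=[0,1]^q$ and $x=(u,v)\in[0,1]\times V$. A Matérn correlation of smoothness $\nu$ on $\mathbb R^j$ has spectral density proportional to $(1+|\Theta\omega|^2)^{-\nu-j/2}$, with $\Theta$ invertible. We fix $\nu\ge3/2$.

The latent process $Z$ has a constant mean $\mu^Z$ and covariance
$$k^Z(x,x')=r(u-u')\,k(v-v'),\tag{1}$$
where $r$ and $k$ are Matérn correlations of smoothness $\nu$ on $\mathbb R$ and $\mathbb R^q$. For $d=1$ the factor $k$ is absent. For $d=2$, (1) is the usual tensorized Matérn covariance. The paths of $Z$ are $C^1$. We denote its RKHS by $\mathcal H$.

Consider distinct points $x_i=(u_i,v_i)$, with labels $s_i=1$ for a success and $s_i=-1$ for a failure. Let $K_n$ be the set of functions $z$ such that $s_iz(x_i)>0$ for all $i\le n$. We write $\mathbb P_n$ and $\mathbb E_n$ for conditioning on the first $n$ observations, and set
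$$p_n(x)=\mathbb P_n(Z(x)>0),\qquad m_n(x)=\mathbb E_nZ(x),\qquad L_n=-\log\mathbb P(Z\in K_n).$$
Thus $p_n$ is the non-failure probability $\mathrm P_{\rm nf}$ of [1]. The sequence $L_n$ is nondecreasing.

The next lemma collects standard facts. The representation in (i) appears in [13], and (iv) is a form of Grünbaum's inequality, which was applied to this model in [2].

**Lemma 1.** *For any labelled design, the following hold.*

*(i) $m_n-\mu^Z=\sum_{i\le n}\lambda_is_ik^Z(\cdot,x_i)$ with all $\lambda_i\ge0$, and $\|m_n-\mu^Z\|_{\mathcal H}^2\le2L_n$.*

*(ii) $\langle m_n-\mu^Z,\varphi\rangle_{\mathcal H}\ge L_n+\log\mathbb P(Z+\varphi\in K_n)$ for all $\varphi\in\mathcal H$.*

*(iii) If $\xi$ is a linear functional of $Z$ with prior variance $\varsigma^2$, then $\mathbb P_n(\pm(\xi-\mathbb E_n\xi)>y)\le e^{-y^2/(2\varsigma^2)}$ for $y\ge0$.*

*(iv) If $p_n(x)<1/e$, then $m_n(x)\le0$.*

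*Proof.* See Appendix A.1. □

### 2.2 Overconfidence near a flat boundary

Let $d\ge2$. We consider two kinds of feasible sets $\mathcal A_T$, indexed by a set $T$ of thresholds:

- for $T=\{t\}$ with $0<t<1$, the half-cube $\mathcal A_T=\{u\le t\}$;
- for $T=\{0,1\}$, the pair of opposite faces $\mathcal A_T=\{0,1\}\times V$.

Put $|u|_T=\operatorname{dist}(u,T)$. A design has *margin* $\delta$ if each of its points satisfies $|u_i|_T=0$ or $|u_i|_T\ge\delta$.

Fix a constant $B\ge2\sqrt d$. A design labelled by $\mathcal A_T$ *resolves $\mathcal A_T$ at scale $\delta$* if it has margin $\delta$ and every point of $T\times V$ is within $B\delta$ of both a success and a failure. For instance, the regular grid $\{0,1/N,\dots,1\}^d$ with $N\geq 2$ resolves $\mathcal A_{\{1/2\}}$ and $\mathcal A_{\{0,1\}}$ at scale $1/(2N)$. No points are required away from $T\times V$.

The relevant exponent is
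$$\beta=\frac{2(d-1)}{2\nu+d-1}.$$

**Theorem 1.** *There are $c,C>0$ such that, for all small enough $\delta$ and every design that resolves $\mathcal A_T$ at scale $\delta$,*
$$p_n(x)\le\exp\big(-c\,|u|_T^2\,\delta^{-\beta}\big)\qquad\text{for all }x\in\mathcal D\setminus\mathcal A_T\text{ with }|u|_T\ge C\delta .$$
*The exponent is exact: for each $\varepsilon>0$ there is $C_\varepsilon$ such that $p_n(x)\ge\exp(-C_\varepsilon\delta^{-\beta})$ at every $x\in\mathcal D$ at distance at least $\varepsilon$ from the design.*

*Proof.* See Appendix A.2. □

### 2.3 Comparison with observed constraints

Suppose that the values of a smooth constraint function were observed. At a fixed distance from the design, the posterior mean would stay bounded and the posterior variance would stay away from zero. The success probability would then be bounded below. Theorem 1 shows that keeping only the signs makes the model far more certain.

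Here is a heuristic explanation. If $Z$ crosses the boundary with slope $a$, the labels force $|Z|\lesssim a\delta$ along the boundary. The prior probability of this is about $\exp(-a^2-(a\delta)^{-q/\nu})$, which is largest for $a\approx\delta^{-\beta/2}$. The model thus explains an unexpectedly smooth boundary by a very steep latent function, which it extrapolates. This resembles the collapse of the estimated variance in [4], although here no parameter is estimated.

## 3 Bayesian optimization with crash constraints

The objective is modelled by a GP $Y$, independent of $Z$, with constant mean $\mu^Y$. Its covariance is a positive multiple of one of the form (1), with the same $\nu$ and its own length scales. We denote its RKHS by $\mathcal H_Y$. As in the convergence theorem of [1], all prior parameters are fixed.

The initial design $x_1,\dots,x_{n_0}$ contains at least one success. Let $M_n$ be the largest value of $f$ observed at time $n$. Let $\sigma_n(x)$ be the posterior standard deviation of $Y(x)$, which depends only on the successful points. EFI selects
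$$x_{n+1}\in\operatorname*{argmax}_{x\in\mathcal D}\ p_n(x)\,\mathrm{EI}_n(x),\qquad \mathrm{EI}_n(x)=\mathbb E_n(Y(x)-M_n)^+ .\tag{2}$$
This criterion is continuous and vanishes exactly at the design points. We denote its maximum by $a_n>0$. Ties are broken by an arbitrary fixed rule that depends only on the observations.

We say that the algorithm *converges* on $(f,\mathcal A)$ if
$$\lim_{n\to\infty}M_n\ \ge\ \sup_{\operatorname{int}\mathcal A}f .$$
The algorithm is therefore not required to discover feasible pieces with empty interior. We call $(f,\mathcal A)$ a *smooth problem* if $f$ is $C^\infty$ and $\{z>0\}\subset\mathcal A\subset\{z\ge0\}$ for a $C^\infty$ function $z$ whose gradient is nonzero at all its zeros in $\mathcal D$.

## 4 Convergence

### 4.1 Non-convergence in dimension two and higher

**Theorem 2.** *Let $d\ge2$, $T=\{0,1\}$, $y_0<\mu^Y$ and $0<\varepsilon<1/2$. Let $\Sigma=[\varepsilon,1-\varepsilon]\times V$. There are $\eta_0,c>0$ with the following property. Assume that:*

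1. *the initial design resolves $\mathcal A_T$ at a scale $\eta\le\eta_0$;*
2. *$f=y_0$ on $\mathcal A_T$;*
3. *$\mathcal A=\mathcal A_T\cup\mathcal A'$, where $\mathcal A'$ is any subset of $\Sigma$ that contains no initial point.*

*Then, for every $n\ge n_0$,*
$$x_{n+1}\notin\Sigma\qquad\text{and}\qquad\sup_{x\in\Sigma}p_n(x)\le\exp\big(-c\,(n-n_0)^{\beta/d}\big).$$

*Proof.* See Appendix A.3. □

Every fine enough regular grid satisfies the first assumption. So does any finite design, once suitable points are added near the two faces. If the initial design avoids $\Sigma$, one can take $\mathcal A'=\Sigma$. EFI then never enters a feasible region of volume $1-2\varepsilon$, in which it has never seen a failure.

The faces have empty interior, but the failure persists for feasible sets without such pieces.

**Corollary 1.** *Let $d\ge2$ and $f(u,v)=\mu^Y-1+u(1-u)$. Start EFI from any fine enough regular grid. There is a closed ball $\mathcal B$ such that the following hold.*

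*(a) For $\mathcal A=\mathcal A_{\{0,1\}}\cup\mathcal B$, the problem is smooth, with a polynomial $z$, and $\max_{\mathcal A}f-M_n=1/4$ for all $n\geq n_0$.*

*(b) The same equality holds for a compact set $\mathcal A\supset\mathcal B$ that is the closure of its interior.*

*(c) For every $N$ there is $\chi>0$ such that it holds for $n_0\le n\le N$ when $\mathcal A=\{\min(u,1-u)\le\chi\}\cup\mathcal B$.*

*Proof.* See Appendix A.4. □

In (a) and (b), the only value of $f$ that EFI ever observes is its global minimum. In (c), the sets are defined by polynomials of degree four with bounded coefficients. Hence no bound that is uniform over RKHS balls, like that of [17], can hold for EFI.

Theorem 1 alone does not imply Theorem 2. Since $a_n$ becomes arbitrarily small, the overconfidence must keep growing, and later evaluations must never undo it. The proof shows that EFI maintains two features of its design at all scales: the successes fill at least half of a face, and the failures keep a margin from both faces.

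### 4.2 Two positive results

Let $F_n$ be the set of failed points at time $n$. Let $\psi:[0,\infty]\to[0,1]$ be continuous, nondecreasing, and zero only at $0$. The *floored* algorithm replaces $p_n(x)$ in (2) by
$$\max\big\{p_n(x),\ \psi(\operatorname{dist}(x,F_n))\big\}.$$
The floor may be arbitrarily small, and it vanishes at the observed failures. The use of the distance to the failures follows [8].

**Theorem 3.** *Consider any initial design that contains a success.*

*(a) If $d=1$, EFI converges on every smooth problem.*

*(b) For any $d$, the floored algorithm converges for every set $\mathcal A\subset\mathcal D$ and every $f$ that is the restriction of an element of $\mathcal H_Y$.*

*Proof.* See Appendix A.5. □

Together, Corollary 1 and Theorem 3 show that **EFI converges on all smooth problems, from all such initial designs, if and only if $d=1$.**

## 5 Conclusion

The guarantee that EI offers for fixed smooth functions survives constraints whose values are observed. It does not survive the passage to signs, even with exact inference and exact maximization. A floor on the success probability restores it.

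Our counterexample uses an objective that is constant on two faces of the cube, and an initial design that is fine near them. We do not claim that EFI fails on typical problems. Theorem 1 shows that overconfidence also arises at interior boundaries, but we have not proved that EFI sustains it there. The fully tensorized covariance in dimension $d\ge3$ and the re-estimation of the prior parameters also remain open.

## A Proofs

In A.1–A.4, the constants $c,C>0$ may change from line to line. They depend only on $d$, the priors, $T$, $B$, $y_0$ and $\varepsilon$, and never on the design, $n$, $\delta$ or $\eta$.

### A.1 Preliminaries

*Proof of Lemma 1.* For $\varphi\in\mathcal H$, let $\xi_\varphi$ be the centered Gaussian functional with $\operatorname{cov}(\xi_\varphi,Z(x))=\varphi(x)$. The Cameron–Martin formula gives
$$J(t):=\log\mathbb P(Z+t\varphi\in K_n)=-L_n-\tfrac12t^2\|\varphi\|_{\mathcal H}^2+\log\mathbb E_ne^{t\xi_\varphi}.\tag{3}$$
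Hence $J'(0)=\mathbb E_n\xi_\varphi=\langle m_n-\mu^Z,\varphi\rangle_{\mathcal H}$. This derivative is zero if $\varphi$ vanishes on the design, and nonnegative if $s_i\varphi(x_i)\ge0$ for all $i$. The representation in (i) follows. Since $J\le0$, Jensen's inequality gives $tJ'(0)\le L_n+t^2\|\varphi\|_{\mathcal H}^2/2$ for all $t$, which yields the norm bound.

Marginals of log-concave functions are log-concave [14]. So $J$ is concave and $J(t)\le-L_n+tJ'(0)$. For $t=1$ this is (ii). With (3) and Chernoff's bound it gives (iii).

Finally, $Z(x)$ has a log-concave law under $\mathbb P_n$. Such a variable is at least its mean with probability at least $1/e$ [11], which proves (iv). □

Since $\nu>1$, the standard deviation of $Z(x)-Z(x')$ is at most $C|x-x'|$. By Lemma 1(i),
$$|m_n(x)-m_n(x')|\le C\sqrt{L_n}\,|x-x'|.\tag{4}$$
Note also that $m_n$ is positive at successes and negative at failures.

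**Bumps.** The RKHS of $k$ is the Sobolev space $H^{\nu+q/2}(\mathbb R^q)$, with an equivalent norm. For $0<\ell\le1$, rescaling a fixed smooth bump gives a function $\psi_{v,\ell}\ge0$ of norm at most $C$, supported in the open ball of radius $\ell$ about $v$, with $\psi_{v,\ell}(v)=\ell^\nu$. Its product with a fixed smooth compactly supported function of $u$ has norm at most $C$ in $\mathcal H$ and in $\mathcal H_Y$.

Recall that a kriging standard deviation at $x$ is the largest value at $x$ of a unit-norm RKHS function that vanishes at the conditioning points. Bumps therefore bound it from below.

**Bounds on EI.** Let $\Gamma(y,\varsigma)=\mathbb E(y+\varsigma N)^+$ with $N$ standard Gaussian. Then $\partial_y\Gamma=\Phi(y/\varsigma)$ and $0\le\partial_\varsigma\Gamma\le1$. Suppose that $f-\mu^Y$ is the restriction to $\mathcal D$ of an element of $\mathcal H_Y$ of norm $R$. Then $|\mathbb E_nY-f|\le R\sigma_n$ on $\mathcal D$. As in [4], it follows that, with constants depending on $R$,
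$$\mathrm{EI}_n\le(f-M_n)^++C\sigma_n,\qquad \mathrm{EI}_n\ge c\,(f-M_n+\sigma_n)\ \text{ wherever }f\ge M_n .\tag{5}$$

### A.2 Proof of Theorem 1

Condition a one-dimensional process with correlation $r$ on its values on $T$. Let $\alpha_t(u)$, $t\in T$, be the kriging weights, and let $g$ be the residual covariance:
$$r(u-u')=\sum_{t\in T}\alpha_t(u)\,r(t-u')+g(u,u').$$
The $\alpha_t$ are $C^2$, and $\alpha_t(t')=\mathbf 1_{t=t'}$ for $t'\in T$. By (1),
$$Z(u,v)=\mu^Z+\sum_{t\in T}\alpha_t(u)\big(Z(t,v)-\mu^Z\big)+Z^\circ(u,v).\tag{6}$$
Here $Z^\circ$ is centered, has covariance $g(u,u')k(v-v')$, and is independent of the values of $Z$ on $T\times V$. Let $s(u)=\pm1$ be the label that $\mathcal A_T$ assigns to $(u,v)$.

**Lemma 2.** *For $u,u'\in[0,1]$,*
$$c\,|u|_T|u'|_T\le s(u)s(u')\,g(u,u')\le C\,|u|_T|u'|_T .$$

*Proof.* The upper bound follows from $g(u,u)\le C|u|_T^2$ and the Cauchy–Schwarz inequality.

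Let $a=\nu-1/2\ge1$. Taking Fourier transforms shows that $r(u-u')=c\int h(u-b)h(u'-b)\,db$, where $h(y)=y_+^ae^{-y/\theta}$ for some $\theta>0$. For $\mathbf b=(b_1<\dots<b_{|T|+1})$, let $\Delta(u;\mathbf b)=\det[h(y_i-b_j)]$, where $(y_i)$ lists the points of $T$ followed by $u$. The Schur complement formula and the integral form of the Cauchy–Binet formula give
$$g(u,u')=c\int\Delta(u;\mathbf b)\,\Delta(u';\mathbf b)\,d\mathbf b .$$

By a theorem of Karlin [10], for $a\ge1$ all minors of order at most three of the kernel $(y-b)_+^a$, with both variables in increasing order, are nonnegative. The exponential factors do not affect signs. Sorting the rows thus shows that $s(u)\Delta(u;\mathbf b)$ has a fixed sign. It remains to show that $|\Delta(u;\mathbf b)|\ge c(\mathbf b)|u|_T$, with $c(\mathbf b)>0$, for $\mathbf b$ in a set of positive measure.

Take $b_1<b_2<0$, and also $0<b_3<1$ if $T=\{0,1\}$. Remove the exponential factors and divide row $i$ by $(y_i-b_1)^a$. The first two columns become $1$ and $\zeta(y_i)$, where
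$$\zeta(y)=\Big(\frac{y-b_2}{y-b_1}\Big)^a$$
has a positive derivative on $[0,1]$. This settles the case $T=\{t\}$.

For $T=\{0,1\}$, the third column is $H(\zeta(y_i))$, where
$$H(\zeta)=\big(A\zeta^{1/a}-(A-1)\big)_+^a,\qquad A=\frac{b_3-b_1}{b_2-b_1}>1 .$$
Where $H>0$, its derivative $A\,(A-(A-1)\zeta^{-1/a})^{a-1}$ is nondecreasing, so $H$ is convex. It vanishes near $\zeta(0)$ but not at $\zeta(1)$, so it is not affine between these points. The determinant is proportional to the gap between $H$ and its chord, evaluated at $\zeta(u)$. This gap is concave in $\zeta$ and positive inside the interval. It is therefore at least $c(\mathbf b)\min(u,1-u)$. □

The next result converts a small likelihood into a steep posterior mean. Let $\omega_n=\sup_{T\times V}|m_n|$.

**Proposition 1.** *Consider a design labelled by $\mathcal A_T$, with margin $\delta\le1$.*

*(i) $L_n\le C\delta^{-\beta}$.*

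*(ii) For every $c_1>0$ there are $c_2,\eta_1>0$ with the following property. If $\delta\le\eta_1$, $L_n\ge c_1\delta^{-\beta}$ and $\omega_n\le\eta_1\delta^{-\beta/2}$, then*
$$m_n(u,v)-m_n(t,v)\le-c_2\,\delta^{-\beta/2}\,|u|_T$$
*for all $(u,v)\in\mathcal D\setminus\mathcal A_T$, where $t$ is a point of $T$ nearest to $u$.*

*Proof.* Let $\Lambda=\sum_i\lambda_i|u_i|_T$. Lemma 1(i) gives
$$m_n(u,v)=\mu^Z+\sum_{t\in T}\alpha_t(u)\big(m_n(t,v)-\mu^Z\big)+\sum_i\lambda_is_i\,g(u,u_i)\,k(v-v_i).$$
Since $k\ge c$ on $V-V$, Lemma 2 yields, for $(u,v)\notin\mathcal A_T$,
$$m_n(u,v)-m_n(t,v)\le|u|_T\big(C(1+\omega_n)-c\Lambda\big).\tag{7}$$

Fix $u_*\in[0,1]\setminus T$ and let $\varphi(u,v)=s(u_*)g(u,u_*)k(v)$. Then $\varphi\in\mathcal H$ and $c|u|_T\le s(u)\varphi(u,v)\le C|u|_T$ on $\mathcal D$. By Lemma 1(i),
$$c\Lambda\le\langle m_n-\mu^Z,\varphi\rangle_{\mathcal H}\le C\min\big(\Lambda,\sqrt{L_n}\big).\tag{8}$$

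For $\delta\le b\le1$, consider the event
$$E_b=\{0<Z<b\text{ on }T\times V\}\cap\{|Z^\circ(u,v)|\le C_0|u|_T\text{ on }\mathcal D\}.$$
The two events are independent. The second has probability at least $1/2$ for large $C_0$, because $Z^\circ$ is $C^1$ and vanishes on $T\times V$.

For the first event, we use that a centered Matérn field $W$ on $V$ satisfies $-\log\mathbb P(\|W\|_\infty<b)\le Cb^{-q/\nu}$ [15, Lemma 3]. Moving the center of the ball by a bounded constant costs only a constant factor, since constants belong to the RKHS on $V$. When $T=\{0,1\}$, we apply this to the independent fields $Z(0,\cdot)\pm Z(1,\cdot)$. In both cases,
$$\mathbb P(E_b)\ge\exp(-Cb^{-q/\nu}).\tag{9}$$

On $E_b$, (6) gives $|Z(u,v)|\le C(b/\delta)|u|_T$ whenever $|u|_T\ge\delta$. The margin then ensures that
$$Z+C'(b/\delta)\varphi\in K_n\quad\text{on }E_b\tag{10}$$
for a large constant $C'$. Lemma 1(ii), (8) and (9) now give
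$$C\,(b/\delta)\,\Lambda\ \ge\ L_n-Cb^{-q/\nu}.\tag{11}$$

Note that $(1-\beta/2)q/\nu=\beta$. With $b=\delta^{1-\beta/2}$, (8) and (11) give $L_n\le C\delta^{-\beta/2}\sqrt{L_n}+C\delta^{-\beta}$. This proves (i).

For (ii), take $b=A\delta^{1-\beta/2}$, with $A\geq 1$ so large that $Cb^{-q/\nu}\le c_1\delta^{-\beta}/2$. For small $\eta_1$ we have $b\le1$. Then (11) gives $\Lambda\ge c'\delta^{-\beta/2}$, with $c'$ depending on $c_1$. We conclude from (7), after reducing $\eta_1$ if needed. □

To bound $L_n$ from below, we count successes at which $Z$ is forced to be small.

**Lemma 3.** *There is $\kappa>0$ such that the following hold for any labelled design.*

*(i) Let $\ell\le1$. If $N$ successes have $v$-coordinates at mutual distances at least $\ell$, and each satisfies $m_n(x_i)\le\kappa\ell^\nu$, then $N\le L_n+1$.*

*(ii) Let $C_1>0$. Suppose that at least half of $V$, in measure, lies within $\rho$ of the $v$-coordinates of successes with $m_n(x_i)\le C_1\rho^\nu$. If $\rho$ is small enough, then $L_n\ge c'\rho^{-q}$. Both $c'>0$ and the threshold on $\rho$ may depend on $C_1$.*

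*Proof.* (i) By the bumps, each of the $N$ values $Z(x_i)$ has prior standard deviation at least $c\ell^\nu$ given the others. Their joint prior density is thus at most $(C\ell^{-\nu})^N$. By Markov's inequality, with $\mathbb P_n$-probability at least $1/2$ they lie in the simplex $\{z_i\ge0,\ \sum z_i\le2\kappa N\ell^\nu\}$. This simplex has volume at most $(2e\kappa\ell^\nu)^N$. Hence $e^{-L_n}/2\le(C\kappa)^N\le e^{-N}$ for small $\kappa$.

(ii) Take $\ell=\max(1,(C_1/\kappa)^{1/\nu})\rho$ and a maximal $\ell$-separated family of these $v$-coordinates. The balls of radius $2\ell$ around them cover half of $V$, so the family has at least $c\ell^{-q}$ members. Apply (i). □

*Proof of Theorem 1.* Put $\rho=\delta^{\beta/q}$, so that $\rho^\nu=\delta^{1-\beta/2}$. Each point of $T\times V$ is within $B\delta$ of a success and of a failure. By (4) and Proposition 1(i),
$$\omega_n\le C\delta\sqrt{L_n}\le C\rho^\nu.$$
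The same bound holds for $m_n$ at the successes within $B\delta$ of $T\times V$. Since $B\delta\le\rho$ for small $\delta$, Lemma 3(ii) gives $L_n\ge c\delta^{-\beta}$. Proposition 1(ii) then gives $m_n(x)\le\delta^{-\beta/2}(C\delta-c|u|_T)$ outside $\mathcal A_T$. The upper bound follows from Lemma 1(iii).

For the lower bound, take $b=\delta^{1-\beta/2}$. Add to the shift in (10) a smooth bump of height $C\delta^{-\beta/2}$ at $x$, supported in the open ball of radius $\varepsilon$. The total shift $\varphi_1$ satisfies $\|\varphi_1\|_{\mathcal H}^2\le C_\varepsilon\delta^{-\beta}$. On $E_b$, the function $Z+\varphi_1$ belongs to $K'=K_n\cap\{z:z(x)>0\}$. By the Cameron–Martin formula and the Cauchy–Schwarz inequality,
$$\mathbb P(E_b)^2\le e^{\|\varphi_1\|_{\mathcal H}^2}\,\mathbb P(Z\in K')\le e^{\|\varphi_1\|_{\mathcal H}^2}\,p_n(x).$$
We conclude from (9). □

### A.3 Proof of Theorem 2

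From now on $T=\{0,1\}$. It suffices to treat $\mathcal A=\mathcal A_T$ and $f\equiv y_0$, because the observations are the same as long as no new point falls in $\Sigma$. Let $S_n\subset V$ be the set of $v$-coordinates of the successes on the face $u=0$. By symmetry, Lemmas 4 and 5 also hold for the face $u=1$.

The first lemma shows that the classifier can be pessimistic only on a small part of the region close to the successes. It adapts the local polynomial method for functions with scattered zeros [12].

**Lemma 4.** *There is $\gamma>0$ such that, for all $h>0$, the set*
$$G=\{v\in V:\operatorname{dist}(v,S_n)\le2h,\ m_n(0,v)\le0\}$$
*has measure $|G|\le C\big(h^q(L_n+1)\big)^\gamma$.*

*Proof.* Write $w=m_n(0,\cdot)$, and set
$$J=\lceil\nu+q/2\rceil,\qquad\gamma=\frac1{1+(q+2)J},\qquad\theta=\big(h^q(L_n+1)\big)^\gamma .$$
We may assume that $\theta$ is small. Then $h\theta^{-J}$ is small too, since $\gamma J<1/q$. Partition $V$ into cubes $Q$ of side $\ell\in[Ah\theta^{-J},2Ah\theta^{-J}]$, where $A\ge2$ is a large constant. Let $Q^*$ be the concentric cube of side $3\ell$.

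By Lemma 1(i), the squared norm of $w-\mu^Z$ in $H^{\nu+q/2}(\mathbb R^q)$ is at most $CL_n$. The Bramble–Hilbert lemma (see [5] for fractional orders) and the Sobolev embedding give polynomials $\pi_Q$ of degree at most $J$ such that
$$\sup_{Q^*}|w-\pi_Q|\le\ell^\nu e_Q,\qquad\sum_Qe_Q^2\le CL_n .$$
Here $e_Q$ is a constant times the Sobolev seminorm of $w$ on $Q^*$.

Call $Q$ *crowded* if $|G\cap Q|\ge\theta|Q|$. Every $v\in G\cap Q$ is within $2h$ of a point of $S_n$, where $w>0$. Hence $v$ is within $2h$ of a zero of $w$ lying in $Q^*$. Markov's inequality for polynomials gives
$$\sup_{G\cap Q}|\pi_Q|\le\ell^\nu e_Q+C\,\frac h\ell\,\sup_{Q^*}|\pi_Q| .$$
The Remez inequality [3] states that $\sup_{Q^*}|\pi|\le(4q|Q^*|/|E|)^J\sup_E|\pi|$ for measurable $E\subset Q^*$ and polynomials $\pi$ of degree at most $J$. Apply it with $E=G\cap Q$. For large $A$ the last term above can be absorbed, and every crowded cube satisfies
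$$\sup_{Q^*}|w|\le C\theta^{-J}\ell^\nu e_Q .$$

The right-hand side exceeds $\kappa\ell^\nu$ for at most $C\theta^{-2J}L_n$ cubes. For every other crowded cube, $Q^*$ contains a point of $S_n$ at which $w\le\kappa\ell^\nu$. Sort these cubes into $4^q$ classes according to their indices modulo 4. Within a class the chosen points are $\ell$-separated, so Lemma 3(i) bounds the size of each class by $L_n+1$. Therefore
$$|G|\le\theta+C\theta^{-2J}(L_n+1)\ell^q\le\theta+C\theta^{-(q+2)J}h^q(L_n+1)\le C\theta.\qquad\square$$

The second lemma describes EI. Its last part shows that EI decreases at first when one leaves a face.

**Lemma 5.** *(i) We have $c\sigma_n\le\mathrm{EI}_n\le C\sigma_n\le C$ on $\mathcal D$. Moreover,*
$$c|u|_T\le\sigma_n(u,v)\le\sigma_n(0,v)+Cu,$$
$$c\operatorname{dist}(v,S_n)^\nu\le\sigma_n(0,v)\le C\operatorname{dist}(v,S_n).$$

*(ii) There is $c_*\in(0,1/2)$ such that, if $\sigma_n\le c_*$ on both faces and $0< u\le c_*\sigma_n(0,v)$, then*
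$$\mathrm{EI}_n(u,v)\le\mathrm{EI}_n(0,v)-cu .$$

*Proof.* We use the decomposition (6) for $Y$, with $r$, $\alpha_t$ and $g$ now those of $Y$. The residual $Y^\circ$ is independent of the values of $Y$ on the faces, and hence of the data.

(i) The first claim is (5). By Lemma 2, $\sigma_n^2(u,v)\ge\operatorname{var}Y^\circ(u,v)\ge c|u|_T^2$. The other lower bound follows from a bump multiplied by a function of $u$ equal to $1$ at $0$ and to $0$ at $1$. The upper bounds hold because $Y$ is Lipschitz in mean square.

(ii) We have
$$\alpha_0(u)+\alpha_1(u)=\frac{r(u)+r(1-u)}{1+r(1)}=1+\frac{|r'(1)|}{1+r(1)}\,u+O(u^2).$$
Let $b=(\mu^Y-y_0)|r'(1)|/(1+r(1))>0$. Then
$$Y(u,v)-y_0=\big(Y(0,v)-y_0\big)-bu+Y^\circ(u,v)+\mathcal E,$$
where $|\mathcal E|\le Cu\,(u+|Y(0,v)-y_0|+|Y(1,v)-y_0|)$. Thus $\mathbb E_n|\mathcal E|\le Cc_*u$.

Put $\varsigma=\sigma_n(0,v)$ and $y=\mathbb E_nY(0,v)-y_0$, so that $|y|\le R\varsigma$. The posterior standard deviation of $Y(0,v)+Y^\circ(u,v)$ is at most $\varsigma+Cu^2/\varsigma\le\varsigma+Cc_*u$. Hence
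$$\mathrm{EI}_n(u,v)\le\Gamma(y-bu,\varsigma)+Cc_*u\le\mathrm{EI}_n(0,v)-b\,\Phi(-R-b)\,u+Cc_*u .$$
It remains to take $c_*$ small. □

*Proof of Theorem 2.* By Lemma 5(i), we can fix $c_0\in(0,1]$ such that
$$u\ge c_*\sigma_n(0,v)\ \Longrightarrow\ u\ge c_0\,\mathrm{EI}_n(u,v).\tag{12}$$
We prove by induction on $n\ge n_0$ that
$$|u_{n+1}|_T=0\qquad\text{or}\qquad c_0a_n\le|u_{n+1}|_T<\varepsilon .\tag{13}$$
All constants below are independent of $n$ and $\eta$. The threshold $\eta_0$ is chosen last.

Let $\delta_i=2^{-\nu i}\eta$. Set $\tau_0=n_0$, and for $i\ge1$ let $\tau_i$ be the first time $n'\geq n_0$ with $a_{n'}\le\delta_i$.

Fix $n$ and assume (13) at all earlier times. Let $j$ be the largest index with $\tau_j\le n$, and write $\delta=\delta_j$. Then
$$a_{n'}>2^{-\nu}\delta\qquad\text{for }n_0\le n'\le n.\tag{14}$$
The design at time $n$ has margin $c_02^{-\nu}\delta$. For $i\le j$, the design at time $\tau_i$ has margin $c_0\delta_i$. By Proposition 1(i),
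$$L_n\le C\delta^{-\beta},\qquad L_{\tau_i}\le C\delta_i^{-\beta}\quad(i\le j).\tag{15}$$

*Step 1: the successes fill half of a face.* Let $h_i=(C_2\delta_i)^{1/\nu}$, so that $h_{i-1}=2h_i$. Let
$$U_i=\{v\in V:\operatorname{dist}(v,S_{\tau_i})>h_i\}.$$
By Lemma 5(i), we can choose $C_2$ so that $\mathrm{EI}_{\tau_i}(0,v)>e\delta_i$ on $U_i$. For small $\eta$ we have $h_0\ge B\eta$, so $U_0$ is empty.

Let $1\le i\le j$. Since $a_{\tau_i}\le\delta_i$, we have $p_{\tau_i}(0,v)<1/e$ on $U_i$. By Lemma 1(iv), $m_{\tau_i}(0,v)\le0$ there. Points outside $U_{i-1}$ are within $2h_i$ of $S_{\tau_i}$. Lemma 4 and (15) therefore give
$$|U_i\setminus U_{i-1}|\le C\delta_i^{\gamma(q/\nu-\beta)} .$$
The exponent is positive. Summing over $i$ gives $|U_j|\le C\eta^{\gamma(q/\nu-\beta)}\le1/2$ for small $\eta$.

*Step 2: the posterior mean is steep.* We claim that
$$m_{\tau_j}(0,v)\le C\delta\sqrt{L_{\tau_j}}\le C\delta^{1-\beta/2}\qquad(v\in V).$$
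For $j=0$, this follows from (4) and the initial failures. For $j\ge1$, Lemma 5(i) gives $\mathrm{EI}_{\tau_j}(C_3\delta,v)>e\delta$ for a large constant $C_3$. As in Step 1, it follows that $m_{\tau_j}(C_3\delta,v)\le0$, and (4) proves the claim.

Let $\rho=\delta^{\beta/q}$. For small $\eta$ we have $h_j\le\rho$. Step 1 and Lemma 3(ii) give
$$L_n\ge L_{\tau_j}\ge c\delta^{-\beta}.$$
The initial design, (4) and (15) give $\omega_n\le C\eta\,\delta^{-\beta/2}$. For small $\eta$, Proposition 1(ii) thus applies at time $n$, with the margin $c_02^{-\nu}\delta$. With $t$ a point of $\{0,1\}$ nearest to $u$, we obtain
$$m_n(u,v)-m_n(t,v)\le-c\,\delta^{-\beta/2}|u|_T\qquad\text{on }\mathcal D.\tag{16}$$

*Step 3: the next point is not in $\Sigma$.* On $\Sigma$ we have $m_n\le(C\eta-c\varepsilon)\delta^{-\beta/2}$. For small $\eta$, Lemma 1(iii) gives
$$\sup_\Sigma p_n\le\exp(-c\delta^{-\beta}).\tag{17}$$
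Since $\delta\le\eta$ is small, (14) shows that $p_n\mathrm{EI}_n\le Ce^{-c\delta^{-\beta}}<a_n$ on $\Sigma$. Hence $x_{n+1}\notin\Sigma$.

*Step 4: the next point respects the margin.* Write $x_{n+1}=(u,v)$. The bounds (14)–(16) are symmetric in the two faces, so we may assume $u\le1/2$. If $u=0$, there is nothing to prove. If $u\ge c_*\sigma_n(0,v)$, then (12) gives $u\ge c_0a_n$. It remains to exclude the case $0<u<c_*\sigma_n(0,v)$.

In that case Lemma 5(ii) applies, because $\sigma_n\le C\eta$ on the faces. Since $(u,v)$ maximizes (2),
$$\big(p_n(u,v)-p_n(0,v)\big)\,\mathrm{EI}_n(0,v)\ \ge\ p_n(u,v)\big(\mathrm{EI}_n(0,v)-\mathrm{EI}_n(u,v)\big)\ \ge\ c\,u\,p_n(u,v).$$
We have $\mathrm{EI}_n\le C$, and hence $p_n(u,v)\ge ca_n\ge c\delta$. Thus
$$p_n(u,v)-p_n(0,v)\ge c\,u\,\delta.\tag{18}$$
We now show that $p_n$ cannot increase this fast.

Since $a_n\le\mathrm{EI}_n(u,v)\le\mathrm{EI}_n(0,v)$, Lemma 5(i) gives $\operatorname{dist}(v,S_n)\ge c\delta$. Multiply the bump $\psi_{v,c\delta}$ by a fixed smooth nonnegative cutoff in the first coordinate, equal to $1$ on $[0,1/2]$ and to $0$ at $1$. After normalization, we get a function $\varphi\ge0$ of unit norm in $\mathcal H$ that vanishes at all successes, with
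$$\varphi(u,v)=\varphi(0,v)\ge c\delta^\nu.$$
Write $Z=\xi\varphi+\tilde Z$, where $\xi=\xi_\varphi$ is standard Gaussian and independent of $\tilde Z$ under the prior.

Given $\tilde Z$, the labels constrain $\xi$ only from above. Under $\mathbb P_n(\cdot\mid\tilde Z)$, it is therefore a standard Gaussian variable truncated to some interval $(-\infty,\zeta)$, with $\zeta\le\infty$. By the usual bound on Mills' ratio, its density is everywhere at most $1+\zeta^-$. Note that $\zeta^-\le|\xi|$ almost surely.

The quotient $D=(Z(u,v)-Z(0,v))/u$ depends only on $\tilde Z$. The event $\{Z(0,v)\le0<Z(u,v)\}$ confines $\xi$ to an interval of length $uD^+/\varphi(0,v)$. Hence
$$p_n(u,v)-p_n(0,v)\le C\,u\,\delta^{-\nu}\,\mathbb E_n\big[D^+(1+|\xi|)\big].$$
The prior variance of $D$ is at most $C$, and $\mathbb E_nD\le-c\delta^{-\beta/2}$ by (16). Lemma 1 gives
$$\mathbb E_n(D^+)^2\le Ce^{-c\delta^{-\beta}},\qquad\mathbb E_n\xi^2\le C(1+L_n).$$
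By the Cauchy–Schwarz inequality and (15),
$$p_n(u,v)-p_n(0,v)\le C\,u\,\delta^{-\nu-\beta/2}e^{-c\delta^{-\beta}} .$$
For small $\eta$ this contradicts (18). This completes the induction, so (13)–(17) hold for all $n\geq n_0$.

*Step 5: the bound in terms of $n$.* By (14) and Lemma 5(i), each success added between times $n_0$ and $n$ is at distance at least $c\delta$ from all earlier successes. There are thus at most $C\delta^{-q}$ of them.

Each added failure $x_{n'+1}$ increases $L_{n'}$ by $-\log(1-p_{n'}(x_{n'+1}))\ge c\delta$. By (15), there are at most $C\delta^{-1-\beta}$ of them. Since $\beta\le q$,
$$n-n_0\le C\delta^{-d}.\tag{19}$$
Inserting this in (17) ends the proof. □

### A.4 Proof of Corollary 1

Apply Theorem 2 with $y_0=\mu^Y-1$ and $\varepsilon=1/4$. Choose a closed ball $\mathcal B\subset\Sigma$ that avoids the grid, with radius $R_0>0$ and with center $x_0$ on $\{u=1/2\}$. Then $\max_{\mathcal B}f=\max_{\mathcal D}f=y_0+1/4$.

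(a) Take $z(x)=u(1-u)(R_0^2-|x-x_0|^2)$. Its gradient is nonzero on the two faces and on the sphere. By Theorem 2, $M_n=y_0$ for all $n\ge n_0$.

(b) Consider the run in (a), and let $x_*=(t,v_*)$ be one of its successes. We claim that every neighborhood of $x_*$ contains a closed ball in the interior of $\mathcal D$ that is never visited. This is clear if the failures do not accumulate at $x_*$.

If they do, let $\delta$ be the quantity attached to time $n$ in the proof of Theorem 2. It tends to zero by (19). By (4) and (15), $m_n(x_*)=o(\delta^{-\beta/2})$. Then (4) and (16) give, near $x_*$,
$$m_n(u,v)\le\delta^{-\beta/2}\big(o(1)+C|v-v_*|-c|u|_T\big).$$
Take a small closed ball near $x_*$ inside the open cone $\{C|v-v_*|<c|u|_T\}$. On this ball, $p_n\le e^{-c'\delta^{-\beta}}$ for large $n$, with $c'>0$ depending on the ball. By (14), the ball is visited only finitely often. It therefore contains a smaller ball that is never visited, which proves the claim.

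Choose unvisited balls $\mathcal B_1,\mathcal B_2,\dots$ such that $\mathcal B_i$ lies within $1/i$ of a success, and each success is used infinitely often. Let $\mathcal A$ be the closure of $\mathcal B\cup\bigcup_i\mathcal B_i$. This set is the closure of its interior, and taking the closure only adds points of the faces. So $\mathcal A$ contains all the successes and none of the failures, and it produces the same run.

(c) Take $\chi<1/4$ smaller than $|u_i|_T$ for all failures $x_i$, $i\le N$, of the run in (a). The first $N$ observations are unchanged. The set is defined by $z(x)=(u-\chi)(1-\chi-u)(R_0^2-|x-x_0|^2)$. □

### A.5 Proof of Theorem 3

Here the constants may depend on the problem and on the run. Let $\pi_n$ be the weight in the criterion, that is, $p_n$ or its floored version. Let $a_n=\max\pi_n\mathrm{EI}_n$.

**Lemma 6.** *For both algorithms and any $\mathcal A$, $\liminf a_n=0$. Consequently, $\lim M_n\ge f(x)$ at every $x$ such that $\liminf\pi_n(x)>0$.*

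*Proof.* Suppose that $a_n\ge c>0$ for all large $n$. At a success, (5) gives
$$a_n\le M_{n+1}-M_n+C\sigma_n(x_{n+1}).$$
Here $M_{n+1}-M_n\to0$, and $\sigma_n(x_{n+1})$ is at most $C$ times the distance from $x_{n+1}$ to the earlier successes. By compactness, there are only finitely many successes.

From some time on, $\mathrm{EI}_n$ is thus a fixed continuous function $\mathrm{EI}$, and all new points are failures in the compact set $\{\mathrm{EI}\ge c\}$. This set contains no success. So there is a smooth function equal to $1$ at all successes and to $-1$ at all failures. Since $Z$ has full support in $C(\mathcal D)$, the sequence $L_n$ is bounded. Hence
$$p_n(x_{n+1})=1-e^{L_n-L_{n+1}}\to0.$$
Also $\operatorname{dist}(x_{n+1},F_n)\to0$ by compactness. Thus $a_n\to0$, a contradiction.

The consequence follows from (5), which gives $a_n\ge c\,\pi_n(x)(f(x)-M_n)^+$. □

*Proof of Theorem 3(b).* If $x\in\operatorname{int}\mathcal A$, then $\pi_n(x)\ge\psi(\operatorname{dist}(x,\mathcal D\setminus\mathcal A))>0$ for all $n$. Apply Lemma 6. □

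*Proof of Theorem 3(a).* The function $z$ has finitely many zeros $t_j$ in $[0,1]$, so $\{z>0\}$ is dense in $\operatorname{int}\mathcal A$. By Lemma 6, it suffices to show that $\liminf p_n(x)>0$ when $z(x)>0$.

Extend $z$ smoothly to $[-1,2]$. Choose $\varepsilon_0<1/2$ so that the intervals $N_j=[t_j-2\varepsilon_0,t_j+2\varepsilon_0]$ are disjoint, avoid $x$, and contain no zero of $z'$.

In $N_j$, the design points carrying the label of the left side of $t_j$ all precede those carrying the other label. Let $l_{j,n}$ be the maximum of $t_j-\varepsilon_0$ and the former points. Let $r_{j,n}$ be the minimum of $t_j+\varepsilon_0$ and the latter points. The intervals $[l_{j,n},r_{j,n}]$ are nested in $n$, contain $t_j$, and have lengths $\ell_{j,n}>0$.

If $\ell_{j,n}$ does not tend to zero, modify $z$ inside $N_j$ so that its only zero there is the midpoint of the limit interval. Then $z$ has the correct sign, and is bounded away from zero, at all design points in $N_j$. From now on, $j$ ranges only over the indices with $\ell_{j,n}\to0$.

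Write $Z=\sum_j\xi_j\varphi_j+\tilde Z$, where $\xi_j=Z(t_j)$ and the $\varphi_j$ are the kriging weights. The vector $(\xi_j)$ is a nondegenerate Gaussian vector, independent of $\tilde Z$. If $Z\in K_n$ and $n$ is large, then $Z$ vanishes in each $[l_{j,n},r_{j,n}]$, so
$$|\xi_j|\le\ell_{j,n}\big(\|\tilde Z\|_{C^1}+C\max_i|\xi_i|\big).$$
For large $n$ this implies $|\xi_j|\le2\ell_{j,n}\|\tilde Z\|_{C^1}$ for all $j$. Since $\|\tilde Z\|_{C^1}$ has moments of all orders,
$$\mathbb P(Z\in K_n)\le C\prod_j\ell_{j,n}.$$

Conversely, $z$ belongs to the support of $Z$ in $C^1[-1,2]$ and vanishes at the $t_j$. So it belongs to the support of $\tilde Z$. Fix a small $\varepsilon_1>0$ and suppose that $\|\tilde Z-z\|_{C^1}<\varepsilon_1$, an event of positive probability. If all the $\xi_j$ are small, then:

- $Z$ has the sign of $z$ at $x$ and at the design points outside the $N_j$;
- on each $N_j$, the derivative $Z'$ has the sign of $z'$ and is bounded away from zero.

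One of the two parts into which $t_j$ divides $[l_{j,n},r_{j,n}]$ has length at least $\ell_{j,n}/2$. The zero of $Z$ in $N_j$ falls strictly inside that part whenever $\xi_j$ lies in a suitable open interval of length $c\ell_{j,n}$ with endpoint $0$. Hence, for large $n$,
$$\mathbb P\big(Z\in K_n,\ Z(x)>0\big)\ge c\prod_j\ell_{j,n}.$$
Dividing the two bounds gives $\liminf p_n(x)>0$. □
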